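\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Annealed SPSA on Barren Plateaus:\\ Lowering the Measurement Exponent from $5/2$ to $5/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a barren plateau, the mean squared gradient $\cG$ of a variational quantum eigensolver is exponentially small in the number of qubits. Qin proved that Simultaneous Perturbation Stochastic Approximation (SPSA) reaches a fixed fraction of this level with $\cG^{-2}$ iterations and $\cG^{-5/2}$ measurement shots, up to polynomial factors. Under the same hypotheses, we lower both exponents to $5/3+o(1)$. We randomize the perturbation radius, round each measured difference to one bit, and anneal the step size in nested cycles. An iteration still uses two evaluations, and nothing is stored except the current parameters. The exponent is below $7/4$, the best we know of for a stochastic gradient recursion without memory. The proof combines the approximate reversibility of the rounded iteration with a blow-up argument for nearly cubic landscapes. When the plateau is caused by a strongly scrambling layer, we show that polynomially many iterations suffice and that the optimal measurement exponent is $1$.
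\end{abstract}

\maketitle

\section{Introduction}

The Variational Quantum Eigensolver (VQE) \cite{peruzzo} minimizes an energy that can only be estimated from finitely many measurement shots. On a barren plateau (BP) \cite{mcclean}, the gradient energy $\cG=\E_\Theta\|\nabla f\|^2$ at random parameters decays exponentially with the number $n$ of qubits. A shot then carries very little information, whether or not the optimizer uses gradients \cite{dolzhkov,arrasmith}. The cost of training is governed by its exponent in $1/\cG$, provided that the dependence on the number $N$ of parameters is polynomial. This proviso matters, because $N$ is typically much larger than $\log(1/\cG)$.

SPSA \cite{spall} is popular in this setting because it needs two evaluations per iteration and stores only the current point. Qin \cite[Theorem 2]{qin} showed that it reaches a squared gradient of $\epsilon\cG$ with iteration exponent $2$ and measurement exponent $5/2$, and left open whether these exponents can be improved. Stochastic gradient descent with parameter-shift estimators has exponent $2$ \cite{ghadimi,sweke}. To our knowledge, the best exponent for plain stochastic gradient descent is the $7/4$ of Fang, Lin and Zhang \cite{fang}, who asked whether it can be lowered. Smaller exponents, down to $3/2$, are known for methods that carry a gradient estimate from one iteration to the next. They use Hessian--vector products \cite{arjevani}, extrapolated momentum \cite{he}, or variance reduction on function values \cite{nguyen}. We therefore ask: \emph{how far can the exponent be lowered while keeping the two evaluations and the memoryless update of SPSA?}

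We give three results. First, a random perturbation radius removes the bias of SPSA and gives exponent $2$. Second, and mainly, one-bit rounding and a nested annealing schedule give exponent $5/3+\eta$ for every $\eta>0$, with polynomial dependence on $N$, for every circuit covered by \cite{qin}. This does not reach the $3/2$ of methods with memory, but it passes $7/4$ without memory. Third, our bounds scale with the range of the objective. On strongly scrambling circuits they give polynomially many iterations and measurement exponent $1$, which no algorithm can improve.

Several ingredients come from earlier work. The law of the radius is that of Boas's interpolation formula \cite{boas}, which has been used as a shift rule in \cite{theis,banchi}. Ohzeki \cite{ohzeki} interprets the SPSA step size as a temperature. Using gradient information only to choose the sign of a random step appears in sampling algorithms \cite{barker,onepoint}. Third-order smoothness was exploited through explicit negative-curvature steps in \cite{carmon,yu}. Our proof adapts the forward--backward method of Lyons and Zheng \cite{lyons}, the ``improve or localize'' principle \cite{jin}, and Levine's blow-up argument \cite{levine}. The new step is to show that a nearly reversible walk benefits from third-order smoothness through its step sizes alone.

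\section{SPSA with Random Radii: Statistical Properties and Convergence Guarantee}

We work in the model of \cite{qin}. The objective is
\begin{equation}
f(\theta)=\langle\phi_0|U^\dagger(\theta)HU(\theta)|\phi_0\rangle,\qquad
U(\theta)=e^{-i\theta_NG_N}\cdots e^{-i\theta_1G_1},\qquad
H=\sum_{\alpha=1}^Lw_\alpha P_\alpha ,
\end{equation}
where the $G_\ell$ are Hermitian with $\|G_\ell\|\le1$ and the $P_\alpha$ are Pauli strings. Fixed gates are absorbed by conjugation. An evaluation $\hat f(\theta)$ estimates each $\langle P_\alpha\rangle$ by the mean of $M$ fresh shots. SPSA draws $\Delta_t$ uniformly from $\{\pm1\}^N$ and sets
\begin{equation}\label{spsa}
\theta_{t+1}=\theta_t-\mu_t\,\frac{\hat f(\theta_t+c_t\Delta_t)-\hat f(\theta_t-c_t\Delta_t)}{2c_t}\,\Delta_t ,
\end{equation}
at a cost of $2LM$ shots. The target is $\|\nabla f\|^2\le\epsilon\cG$. Here $\epsilon\in(0,1]$, and $\cG=\E_\Theta\|\nabla f\|^2>0$ is the average over $[-\pi,\pi]^N$.

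Throughout, $B$ is any known number with $\sup f-\inf f\le2B$. The choice $B=\|w\|_1$ is always valid. The schedules use $B$ and $\epsilon\cG$, and a lower bound on the latter suffices. Unmarked vector norms are Euclidean, and $C$ denotes absolute constants.

\subsection{Statistical Properties}

Let $J$ be a random integer with $\Pr(J=j)=8/(\pi^2(2j+1)^2)$ for $j\ge0$. The next statement is the formula of Boas and the inequality of Bernstein \cite{boas}, specialized to VQE.

\begin{prop}\label{prop}
For $v\ne0$ and $c=(2J+1)\pi/(4\|v\|_1)$,
\begin{equation}\label{boas}
\nabla f(\theta)\cdot v=\|v\|_1\,\E\big[(-1)^J\big(f(\theta+cv)-f(\theta-cv)\big)\big].
\end{equation}
Moreover, $|\nabla^qf(\theta)[v_1,\dots,v_q]|\le B\prod_{i=1}^q2\|v_i\|_1$ for all $q\ge1$.
\end{prop}

Appendix~\ref{app:prop} contains the proof. The formula suggests the radius and the scalar estimate
\begin{equation}
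c=\frac{(2J+1)\pi}{4N},\qquad Y=N(-1)^J\big(\hat f(\theta+c\Delta)-\hat f(\theta-c\Delta)\big).
\end{equation}
To round $Y$ to one bit, draw $b\in\{\pm1\}$ with conditional mean $Y/(4NB)$, clipped to $[-1,1]$. The rounded direction is $Z=-b\Delta$.

\begin{theorem}\label{thm:stat}
Let $M\ge\|w\|_2^2/B^2$. Then
\begin{equation}\label{moments}
\E[Y\mid\Delta]=\nabla f(\theta)\cdot\Delta,\qquad \E[Y^2\mid\Delta]\le6N^2B^2 .
\end{equation}
The law of $Z$ is within total variation distance $\exp(-MB^2/\|w\|_2^2)$ of
\begin{equation}\label{law}
p(z)=2^{-N}\Big(1-\frac{\nabla f(\theta)\cdot z}{4NB}\Big),\qquad z\in\{\pm1\}^N .
\end{equation}
If $B=\|w\|_1$, the two laws are equal for every $M\ge1$.
\end{theorem}

This is proved in Appendix~\ref{app:stat}. The estimator $Y\Delta$ is unbiased, so the radius need not shrink as the landscape flattens. Its covariance can still be anisotropic. Rounding removes this anisotropy, since \eqref{law} depends on the circuit only through the gradient.

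\subsection{Convergence Guarantee}

Any improvement of \cite{qin} has to change its schedule $\mu_t=\mu_0T^{-1/2}$, $c_t=c_0T^{-1/8}$, $M=M_0T^{1/4}$. To see this, take the one-qubit objective $f(\theta)=\sin a\theta$ with $\theta_0=0$ and $a\to0$, so that $\cG\sim a^2$. The accumulated drift is at most $a\mu_0\sqrt T$, and the accumulated noise has variance at most $\mu_0^2/(2c_0^2M_0)$. Since $f'(\theta)^2\ge a^2(1-a^2\theta^2)$, reaching $\E f'(\theta_t)^2\le\cG/2$ takes $\Omega(\cG^{-2})$ iterations and $\Omega(\cG^{-5/2})$ shots.

With random radii, the standard descent argument \cite{ghadimi} already does better.

\begin{theorem}\label{thm:const}
Let $M=\lceil\|w\|_2^2/B^2\rceil$ and $\theta_{t+1}=\theta_t-\lambda Y_t\Delta_t$, where $\lambda=1/(N^2B\sqrt{6T})$. Then
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\theta_t)\|^2\le\frac{10N^2B^2}{\sqrt T}.
\end{equation}
In particular, the level $\epsilon\cG$ is reached with $T=\lceil100N^4B^4/(\epsilon\cG)^2\rceil$.
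\end{theorem}

The proof is in Appendix~\ref{app:const}. This recursion is \eqref{spsa} with the signed gain $\mu_t=2N\lambda c_t(-1)^{J_t}$. For Pauli rotations the gain can be kept positive: when $J_t$ is odd, use a positive radius congruent to $-c_t$ modulo $2\pi$.

Our main result concerns the one-bit recursion
\begin{equation}\label{onebit}
\theta_{t+1}=\theta_t-\frac{\mu_t}{2\sqrt N}\,b_t\Delta_t .
\end{equation}
Put $\chi=16N^2B^2/(\epsilon\cG)$. Proposition~\ref{prop} gives $\cG\le4NB^2$, so $\chi\ge4$. Let $K=100\lceil(2N\log\chi)^{C_0}\rceil$, where $C_0$ is a large absolute constant. Let $k\ge1$ be the least integer with $K^{20k(3k+4)}\ge K^2\chi$, and set
\begin{equation}\label{params}
m=K^{20k},\qquad \nu=K^5m,\qquad \tau_j=m^{j-3k-4},\qquad S_j=(K^9m)^j\qquad(0\le j\le k).
\end{equation}
A \emph{block} of level $j$ is a run of $S_j/\tau_j$ iterations with $\mu_t=\tau_j$. The \emph{cycle} $\Pi_j$ has three parts.
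\begin{enumerate}
\item An \emph{opening hold} of $I$ blocks of level $j$, with $I$ drawn afresh and uniformly from $\{1,\dots,\nu\}$.
\item One cycle $\Pi_{j-1}$. For $j=0$, the current iterate is instead marked as a \emph{checkpoint}.
\item A \emph{closing hold} of one block of level $j$.
\end{enumerate}
The algorithm repeats $\Pi_k$ and stops at a checkpoint $\hat\theta$ chosen uniformly among the first $1/\tau_k$. The whole schedule can be drawn before any measurement is made.

\begin{theorem}\label{thm:main}
Let $T=m^{18}\chi^{5/3}$. Take $M=1$ if $B=\|w\|_1$, and $M=\lceil\|w\|_2^2B^{-2}\log(100T)\rceil$ otherwise. From every initial point, the algorithm stops within $T$ iterations and $2LMT$ shots, and
\begin{equation}
\Pr\big(\|\nabla f(\hat\theta)\|^2\le\epsilon\cG\big)\ge0.9 .
\end{equation}
For all $\eta\in(0,1]$,
\begin{equation}\label{rate}
T\le(2N\log\chi)^{C/\eta}\,\chi^{5/3+\eta}.
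\end{equation}
\end{theorem}

\begin{cor}\label{cor}
With $O(\log\chi)$ repetitions and a stopping test, the output satisfies $\E\|\nabla f(\hat\theta)\|^2\le\epsilon\cG$. The number of evaluations still obeys \eqref{rate}.
\end{cor}

The proofs are in Appendices~\ref{app:main} and~\ref{app:cor}. The step size acts as a temperature. Large steps follow a shallow valley cheaply, while a small gradient at an actual iterate requires small steps. The danger is that cooling starts a new descent just before the checkpoint. We show that, near a place where the walk has lingered, such a descent must accelerate until it has lowered the energy substantially. Hence a typical cycle $\Pi_k$ either has a good checkpoint or lowers the normalized energy by $\chi^{-2/3+o(1)}$. Each cycle takes $\chi^{1+o(1)}$ iterations, which gives the exponent $5/3$.

Consider now a BP with $\cG=\beta^{-n}$ up to polynomial factors, and let $N$, $L$, $\|w\|_1$ and $1/\epsilon$ be polynomial in $n$. Taking $\eta=\sqrt{\log n/n}$ bounds both the iterations and the shots by
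\begin{equation}
\beta^{\,5n/3+O(\sqrt{n\log n})},
\end{equation}
compared with $\beta^{2n}$ iterations and $\beta^{5n/2}$ shots in \cite{qin}. The gain is asymptotic. The constants in \eqref{params} were chosen to shorten the proof and are not practical settings.

\section{Scrambling Circuits}

The standard source of a BP is a random layer forming a unitary $2$-design, which gives $\cG$ the scale $2^{-n}$ \cite{mcclean}. A design of higher order also makes the range $B$ small.

Suppose that the parameterized gates are Pauli rotations $e^{-i\theta_\ell P/2}$, and that the circuit contains a parameter-free random unitary $V$, drawn once. Let $r=2\lceil N/2\rceil$. Call $V$ \emph{scrambling} if, for every pure state $\psi$, the operator $\E(V\psi V^\dagger)^{\otimes r}$ is within $2^{-nr/2}$ of its Haar value in trace norm. Local random circuits of size $\poly(n,r,\log(1/\delta))$ are $\delta$-approximate $r$-designs in diamond norm \cite{bhh}, so size $\poly(n,N)$ suffices. Write $\Gamma=2^n\cG/\|w\|_1^2$.

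\begin{theorem}\label{thm:scr}
(a) Let $V$ be scrambling. With probability at least $1-2^{-N}$ over $V$, the value $B=2(N+2)^2\|w\|_12^{-n/2}$ is valid. The recursion of Theorem~\ref{thm:const} then reaches the level $\epsilon\cG$ with $T=O(N^{12}/(\epsilon\Gamma)^2)$ iterations and at most $2L\,2^nT$ shots.

(b) Let a Haar-random $V$ be followed by a rotation $e^{-i\theta_\ell\mathsf Y_\ell/2}$ on each qubit, and let $H=\sum_\ell\mathsf Z_\ell$. Then $\Gamma=\Omega(n^{-2})$ with probability $0.999$. Consider any algorithm that does not know $V$ and makes at most $2^n/200$ single-shot Pauli-string measurements at adaptively chosen parameters. Its output cannot satisfy $\E[\|\nabla f(\hat\theta)\|^2\mid V]\le\cG/200$ on a set of $V$ of probability $0.99$.
\end{theorem}

Appendix~\ref{app:scr} gives the proof. When $\Gamma\ge1/\poly(n)$, the iteration count is polynomial, and the number of shots is $1/\cG$ up to polynomial factors. By part (b), this exponent is optimal for the class.

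\section{Conclusion}

With random radii, one-bit rounding and nested annealing, SPSA reaches relative stationarity with iteration and measurement exponent $5/3+o(1)$ on every VQE landscape. On scrambling circuits, random radii alone give polynomially many iterations and the optimal measurement exponent $1$. Two questions are not settled here. We have no lower bound showing that $5/3$ is optimal among step-size schedules with polynomial dependence on $N$, and we do not know whether rounding is necessary. As in \cite{qin}, the guarantees concern stationarity and do not bound the error in the ground-state energy.

\appendix

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

Expanding each gate in its eigenprojections writes $f$ as a finite sum of exponentials $e^{i\omega\cdot\theta}$ with $\|\omega\|_\infty\le2$. The Fourier series of the triangle wave gives
\[
u=\frac4\pi\sum_{j\ge0}\frac{(-1)^j\sin((2j+1)u)}{(2j+1)^2},\qquad |u|\le\frac\pi2 .
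\]
With $u=\pi\,\omega\cdot v/(4\|v\|_1)$, this reads $\omega\cdot v=2\|v\|_1\E[(-1)^J\sin(c\,\omega\cdot v)]$. That is \eqref{boas} for one exponential, and linearity gives it for $f$. Hence $|\nabla f\cdot v|\le2\|v\|_1B$. Derivatives of $f$ have the same frequencies, so the bound can be iterated. \qed

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

Given $\Delta$ and $J$, the measured difference equals the exact difference, of modulus at most $2B$, plus an error $\xi$. The error is a sum of independent centered terms, with $2M$ terms of range $2|w_\alpha|/M$ for each $\alpha$. Thus $\E\xi^2\le2\|w\|_2^2/M\le2B^2$. Together with \eqref{boas}, this proves \eqref{moments}.

Suppose first that clipping never occurs, as is the case for $B=\|w\|_1$. Then $\E[b\mid\Delta]=\nabla f\cdot\Delta/(4NB)$. Adding the probabilities of $(\Delta,b)=(z,-1)$ and $(-z,1)$ gives \eqref{law}.

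In general, let $a=MB^2/\|w\|_2^2\ge1$. By Hoeffding's inequality, clipping changes $\E[b\mid\Delta]$ by at most
\[
\frac{\E(|\xi|-2B)_+}{4B}\le\frac1{4B}\int_{2B}^\infty2e^{-Mu^2/(4\|w\|_2^2)}\,du\le\frac{e^{-a}}{2a}.
\]
This bounds the total variation distance. \qed

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}

Proposition~\ref{prop} gives $|\nabla^2f[\Delta,\Delta]|\le4N^2B$. By Taylor's theorem and \eqref{moments},
\[
\E f(\theta_{t+1})\le\E f(\theta_t)-\lambda\E\|\nabla f(\theta_t)\|^2+12\lambda^2N^4B^3 .
\]
Summing over $t$ bounds the average by $2B/(\lambda T)+12\lambda N^4B^3=4\sqrt6\,N^2B^2/\sqrt T$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{Step 1: Normalization.}
Put $x=2\sqrt N\theta$, $F(x)=f(\theta)/(2\sqrt NB)$ and $g=\nabla F=\nabla f/(4NB)$. The target becomes $\|g\|^2\le1/\chi$. By Proposition~\ref{prop},
\begin{equation}
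\sup F-\inf F\le1,\qquad\|g\|_1\le\tfrac12,\qquad\|\nabla^qF\|_{\rm op}\le1\quad(q=2,3,4).
\end{equation}
Write $g_i=g(x_i)$. Step 2 shows that there are at most $T$ iterations. By Theorem~\ref{thm:stat}, at a cost of $0.01$ in probability we may therefore assume that
\begin{equation}\label{walk}
x_{i+1}=x_i+\mu_iZ_i,\qquad\Pr(Z_i=z\mid\text{past})=2^{-N}(1-g_i\cdot z).
\end{equation}
Given the past, $Z_i$ has mean $-g_i$, and $\E Z_iZ_i^\top$ is the identity. The \emph{duration} of an interval $[s,t]$ is $\sum_{s\le i<t}\mu_i$, and its \emph{drop} is $D(s,t)=F(x_s)-F(x_t)$.

\medskip\noindent\textbf{Step 2: Parameters and iteration count.}
By induction, $\Pi_j$ has duration at most $3\nu S_j$. From \eqref{params},
\begin{equation}\label{small}
3\nu S_{j-1}=3K^{-4}S_j,\qquad(3\nu S_j)^2\tau_j\le9K^{18k+10}m^{-2}\le K^{-8}.
\end{equation}
The definition and minimality of $k$ give
\begin{equation}\label{kbound}
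K^2\tau_0\le1/\chi,\qquad1/\tau_0\le m^8\chi,\qquad k\le1+\sqrt{\log\chi/\log K}.
\end{equation}
One cycle $\Pi_k$ has at most $(\nu+1)\sum_{j\le k}K^{9j}/\tau_0\le m^2/\tau_0$ iterations, and $1/\tau_k=m^{4/3}\tau_0^{-2/3}$. The total is at most $m^4\tau_0^{-5/3}\le\min\{T,\tau_0^{-3}\}$. Finally,
\[
\log m^{18}\le360\big(\log K+\sqrt{\log\chi\log K}\big)\le\eta\log\chi+(C/\eta)\log K,
\]
which proves \eqref{rate}.

\medskip\noindent\textbf{Step 3: The good event.}
Let $\Lambda=100N\log(1/\tau_0)$. Then $k\le\log m\le\Lambda\le CN\log(K\chi)$. We choose $C_0$ so that $N^2\Lambda\le\sqrt K$, and so that $K$ is large compared with all absolute constants below.

For the analysis, run all $1/\tau_k$ cycles. Also realize each opening hold as the first $I$ blocks of an \emph{extended hold} of $\nu$ blocks that is independent of $I$. We say that an inequality holds \emph{whp} if it fails with probability at most $e^{-\Lambda}$, given the schedule.

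Appendix~\ref{app:aux} invokes such inequalities for each hold, each pair of times in it, each coordinate, and at most $\tau_0^{-5N}$ vector fields per pair. There are at most $\tau_0^{-20N}$ of them in total. The event $\cE$ that all of them hold thus has probability at least $1-1/K$.

\medskip\noindent\textbf{Step 4: Induction over the levels.}
Put $E_j=\nu\tau_j$. Call a block of level $j$ \emph{calm} if its drop is at most $2K\tau_j$ and $\|g\|\le K\sqrt{\tau_j}$ at all its iterates, endpoints included.

Fix one run of $\Pi_k$. It contains one nested run of each $\Pi_j$. Let $\cD_j$ be the drop of that run, and let $\mathcal C_j$ be the event that the last block of its opening hold is calm. Lemmas~\ref{lem:calm} and~\ref{lem:run} state that
\begin{gather*}
\Pr(\cE,\ \cD_j\le E_j,\ \text{not }\mathcal C_j)\le3/K,\\
\cE,\ \mathcal C_j\text{ and }\cD_j\le E_j\text{ imply }\cD_{j-1}\le E_{j-1}\qquad(j\ge1).
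\end{gather*}
Descending from $j=k$, we obtain $\Pr(\cE,\ \cD_k\le E_k,\ \text{not }\mathcal C_0)\le3(k+1)/K$. On $\mathcal C_0$, the checkpoint satisfies $\|g\|^2\le K^2\tau_0\le1/\chi$.

On $\cE$, each run of $\Pi_k$ has drop at least $-K\tau_k$ by Lemma~\ref{lem:desc}. The $1/\tau_k$ drops sum to at most $1$. Hence the fraction of runs with $\cD_k>E_k$ is at most $(1+K)/\nu\le1/K$. The chosen checkpoint therefore fails with probability at most $0.01+(3k+5)/K\le0.1$. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Apply Theorem~\ref{thm:main} with $\epsilon/10$, and let $\chi$ be the corresponding value. At the output, average $\lceil CN\chi\log(N\chi)\rceil$ independent copies of $Y\Delta/(4NB)$. This vector has mean $g$, and by Appendix~\ref{app:stat} its coordinates are sub-Gaussian with an absolute constant. The average is thus within $\chi^{-1/2}$ of $g$, except with probability $\chi^{-2}$.

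Stop if the average has norm at most $2\chi^{-1/2}$. Otherwise repeat, for at most $\lceil\log_2\chi\rceil$ rounds. Each round stops with probability at least $1/2$. Outside an event of probability $2/\chi$, some round stops and all tests are accurate, so $\|g\|^2\le9/\chi$. Since $\|g\|^2\le1/4$ always, $\E\|g\|^2\le10/\chi$. \qed

\section{Proof of Theorem~\ref{thm:scr}}\label{app:scr}

Let $d=2^n$.

\medskip\noindent\textbf{Proof of (a).}
Removing an identity term, assume that $H$ is traceless. The $r$th moment operator of a Haar state is the sum of the $r!$ permutation operators divided by $d(d+1)\cdots(d+r-1)$. Paired with $H^{\otimes r}$, a permutation with a fixed point contributes zero. Any other permutation has at most $r/2$ cycles and contributes at most $d^{r/2}\|w\|_1^r$. So for each $\theta$,
\[
\E_Vf(\theta)^r\le(r!+1)\|w\|_1^rd^{-r/2}\le\big(r\|w\|_1/\sqrt d\big)^r .
\]
The trigonometric polynomial $f^{r/2}$ has at most $(r+1)^N$ Fourier modes. Cauchy--Schwarz and Parseval give $\sup|f|^r\le(r+1)^N\E_\Theta f^r$. Since $r\ge N$, Markov's inequality yields $\sup|f|\le2r(r+1)\|w\|_1/\sqrt d\le B$, except with probability $2^{-r}$. Theorem~\ref{thm:const} now applies with $M\le d$.

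\medskip\noindent\textbf{Proof of (b).}
For a Haar state and a nonidentity Pauli string, the expectation value $u$ satisfies $(1+u)/2\sim\mathrm{Beta}(d/2,d/2)$. Hence $\E u^2=1/(d+1)$, $\E u^4\le3(\E u^2)^2$, and $\sqrt d\,u$ has a bounded density. In this circuit $\partial_\ell f=-\langle\mathsf X_\ell\rangle_\theta$ and $\cG=\frac12\sum_\ell(\langle\mathsf X_\ell\rangle_0^2+\langle\mathsf Z_\ell\rangle_0^2)$. This gives $\E\cG=n/(d+1)$ and the claim about $\Gamma$.

Let $o_i\in\{\pm1\}$ be the outcomes and $u_i$ their means given $V$ and the past. We may assume that no measured string is the identity. Let $\Pr_0$ be the law under which the outcomes are fair coins independent of $V$. The true law has density $\prod_i(1+u_io_i)$ with respect to $\Pr_0$.

Under $\Pr_0$, the queries and the output are independent of $V$. So $\sum u_i^2$ and $(\sum u_io_i)^2$ both have mean at most $1/200$. Outside an event of $\Pr_0$-probability $0.04$, both are at most $1/4$. The density is then at least $e^{-3/4}$, because $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.

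By the Paley--Zygmund inequality, $(\partial_\ell f(\hat\theta))^2\ge1/(2(d+1))$ with $\Pr_0$-probability at least $1/12$. For any set $\mathcal V$ of probability at least $0.99$, it follows that
\[
\E\big[\mathbf 1_{\mathcal V}\|\nabla f(\hat\theta)\|^2\big]\ge e^{-3/4}\Big(\frac1{12}-0.05\Big)\frac{n}{2(d+1)}>\frac{\E\cG}{200}.
\]
Thus the stated guarantee cannot hold on all of $\mathcal V$. \qed

\section{Auxiliary Materials}\label{app:aux}

We keep the notation of Appendix~\ref{app:main}. In a hold of level $j$, write $\mu=\tau_j$, $S=S_j$ and $\gamma=K\sqrt\mu$. An interval $[s,t]$ in a hold is \emph{quiet} if $\|g_i\|\le\gamma$ for $s\le i<t$. In that case $\|g\|\le2\gamma$ along its whole polygonal path. For a vector field $W$, define
\[
A(x)=\log\Big(2^{-N}\sum_z(1+g(x)\cdot z)e^{W(x)\cdot z}\Big)
=\sum_\ell\log\cosh W_\ell(x)+\log\big(1+g(x)\cdot\tanh W(x)\big),
\]
where $\tanh$ acts coordinatewise. Since $\log\cosh u\le u^2/2$ and $|\tanh u-u|\le u^2$,
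\begin{equation}\label{Abound}
A\le g\cdot W+0.51\|W\|^2\qquad\text{wherever }\|g\|\le2\gamma .
\end{equation}

\begin{lemma}\label{lem:rev}
Fix $s<t$ in a hold, and a vector field $W$ determined by the history up to time $s$. Each of the following holds whp:
\begin{gather}
\sum_{s\le i<t}\big[-W(x_i)\cdot Z_i-A(x_i)\big]\le\Lambda,\label{fwd}\\
\sum_{s\le i<t}\big[W(x_{i+1})\cdot Z_i-A(x_{i+1})\big]\le\frac{2D(s,t)}\mu+3\Lambda\quad\text{if $[s,t]$ is quiet.}\label{bwd}
\end{gather}
\end{lemma}

\begin{proof}
Substituting $z\mapsto-z$ shows that $\E[e^{-W(x_i)\cdot Z_i}\mid\text{past}]=e^{A(x_i)}$. Markov's inequality then gives \eqref{fwd}.

For each $y$, the function $\bar p(y,z)=2^{-N}(1+g(y)\cdot z)e^{W(y)\cdot z-A(y)}$ is a probability distribution in $z$. Reading paths backwards, we see that $\prod_i\bar p(x_{i+1},Z_i)$ sums to at most $1$ over the paths from $x_s$ to any given endpoint. There are $(t-s+1)^N\le e^\Lambda$ endpoints. So the ratio of this product to the path probability under \eqref{walk} has mean at most $e^\Lambda$. With $a_i=g_i\cdot Z_i$ and $a_i'=g_{i+1}\cdot Z_i$, we get whp
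\[
\sum_{s\le i<t}\Big[\log\frac{1+a_i'}{1-a_i}+W(x_{i+1})\cdot Z_i-A(x_{i+1})\Big]\le2\Lambda .
\]

On a quiet interval, $|a_i|\le K\sqrt{N\mu}$ and $|a_i'-a_i|\le N\mu$. The quadratic terms of the logarithm therefore cancel up to $O(N^{3/2}K^3\mu^{3/2})$, and the higher terms obey the same bound. The trapezoid rule gives $F(x_{i+1})-F(x_i)=\frac\mu2(a_i+a_i')+O(N^{3/2}\mu^3)$. Hence
\[
\log\frac{1+a_i'}{1-a_i}=\frac2\mu\big(F(x_{i+1})-F(x_i)\big)+O(N^{3/2}K^3\mu^{3/2}).
\]
There are at most $\nu S/\mu$ terms. By \eqref{small}, the errors sum to at most $CN^{3/2}/K\le1$.
\end{proof}

\begin{lemma}\label{lem:desc}
On $\cE$, every interval $[s,t]$ of duration $h>0$ within a cycle $\Pi_j$, or within an extended hold of level $j$, satisfies
\begin{equation}\label{desc}
D(s,t)\ge0.9\,\|x_t-x_s\|^2/h-K\tau_j .
\end{equation}
If the interval lies in one hold, $h=1/100$ and $\|g_s\|>\gamma$, then $D(s,t)\ge2K\mu$.
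\end{lemma}

\begin{proof}
First let $[s,t]$ lie in one hold, and put $q=t-s$ and $d=x_t-x_s$. Azuma's inequality in each coordinate gives, on $\cE$,
\begin{equation}\label{azuma}
\Big\|\sum_{s\le i<t}(Z_i+g_i)\Big\|\le C\sqrt{qN\Lambda}.
\end{equation}

\emph{Quiet intervals.} The mean step $v=d/h$ has $(q+1)^N$ possible values. Apply \eqref{bwd} to the constant field $W=2v$ for each of them. For the value that occurs, \eqref{azuma} gives $\|\sum g_{i+1}+qv\|\le C\sqrt{qN\Lambda}$. By \eqref{Abound}, the left side of \eqref{bwd} is at least
\[
(4-2.04)\,q\|v\|^2-C\|v\|\sqrt{qN\Lambda}\ge1.8\,q\|v\|^2-CN\Lambda .
\]
Thus $D(s,t)\ge0.9\|d\|^2/h-CN\Lambda\mu$.

\emph{Intervals with $h\le1/100$.} Let $\zeta=C\sqrt{N\Lambda\mu h}$ and $\rho=\max_{s\le i\le t}\|x_i-x_s\|$. Since $g$ is $1$-Lipschitz, \eqref{azuma} gives $\rho\le h(\|g_s\|+\rho)+\zeta$. Hence
\[
\|d+hg_s\|\le h\rho+\zeta\le h\|g_s\|/99+2\zeta .
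\]
Insert this into $D(s,t)\ge-g_s\cdot d-\|d\|^2/2$. Since $\frac{98}{99}-0.905(\frac{100}{99})^2>0.06$, we obtain
\begin{equation}\label{short}
D(s,t)\ge0.9\|d\|^2/h+0.05\,h\|g_s\|^2-CN\Lambda\mu .
\end{equation}
This proves the last assertion of the lemma.

\emph{General intervals.} Partition an interval in one hold greedily. If $\|g\|>\gamma$ at the current point, cut off a piece of duration $1/100$. Otherwise cut off a maximal quiet piece. The final piece may be truncated.

A complete piece of the first kind has a surplus of $K^2\mu/2000$ in \eqref{short}. This pays for its own error term and for that of a quiet piece just before it. Only the last two pieces can remain unpaid. The inequality $\sum\|d_l\|^2/h_l\ge\|\sum d_l\|^2/\sum h_l$ now gives \eqref{desc} with error $CN\Lambda\mu$.

A cycle $\Pi_j$ contains two holds of each level $i\le j$. Combining them in the same way gives an error of at most $CN\Lambda\sum_{i\le j}\tau_i\le K\tau_j$.
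\end{proof}

\begin{lemma}\label{lem:calm}
For each run of $\Pi_j$, $\Pr(\cE,\ \cD_j\le E_j,\ \text{not }\mathcal C_j)\le3/K$.
\end{lemma}

\begin{proof}
In the extended hold, let $\mathcal I$ be the set of $i\le\nu$ such that block $i$ is not calm and the first $i$ blocks have total drop at most $E_j+K\mu$. This set is independent of $I$. On the event in the lemma, \eqref{desc} applied to the rest of the cycle shows that $I\in\mathcal I$. It remains to show that $|\mathcal I|\le3\nu/K$ on $\cE$.

If block $i<\nu$ is not calm, blocks $i$ and $i+1$ contain an interval with drop at least $2K\mu$. This follows from the definition of calmness and the last assertion of Lemma~\ref{lem:desc}. Omit $\max\mathcal I$ and take every second remaining element. We obtain $q\ge(|\mathcal I|-1)/2$ such intervals, nonoverlapping and within the first $\max\mathcal I$ blocks.

Each of the $q+1$ gaps has drop at least $-K\mu$. Hence $(q-1)K\mu\le E_j+K\mu$, and $|\mathcal I|\le2\nu/K+5\le3\nu/K$.
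\end{proof}

The next lemma turns the calmness of one block into a statement about the surrounding landscape, including points that the walk has not visited.

\begin{lemma}\label{lem:geom}
On $\cE$, let a calm block have iterates $x_0,\dots,x_q$, and put $\bar x=q^{-1}\sum_{i<q}x_i$. For every $y$ with $\|y-\bar x\|^2\le1/(4S)$,
\begin{equation}\label{euler}
-g(y)\cdot(y-\bar x)\ge3\big(F(x_q)-F(y)\big)-CK^2\mu-CK\|y-\bar x\|^2/S .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{desc}, $F(x_i)\ge F(x_q)-K\mu$, so $D(0,i)\le3K\mu$. A second use of \eqref{desc} gives $\|x_i-x_0\|\le\rho:=\sqrt{5K\mu S}$.

Fix $y$ in a $\mu$-net of the unit ball about $x_0$, of size at most $(3/\mu)^N$. Put
\[
R=\|y-x_0\|+\rho\le2,\qquad\psi(x)=g(x)\cdot(y-x),\qquad W(x)=-R^{-2}\psi(x)(y-x).
\]
Write $\psi_i=\psi(x_i)$ and $\kappa_i=\nabla^2F(x_i)[y-x_i,y-x_i]$. Differentiation and \eqref{Abound} give
\begin{equation}\label{div}
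\operatorname{div}W(x_i)=-R^{-2}\big(\kappa_i-(N+1)\psi_i\big),\qquad A(x_i)\le-0.49R^{-2}\psi_i^2 .
\end{equation}

Along the polygonal path, $|\psi|\le2\gamma R$, $\|\nabla\psi\|\le R+2\gamma$ and $\|\nabla^2\psi\|\le4$. Since $\gamma/R\le\sqrt K$, it follows that $\|\nabla W\|\le C\sqrt K$ and $\|\nabla^2W\|\le C\sqrt K/\rho\le C/\sqrt{\mu S}$. Consequently,
\[
(W(x_{i+1})-W(x_i))\cdot Z_i=\mu Z_i^\top\nabla W(x_i)Z_i+O\big(\mu^2N^{3/2}/\sqrt{\mu S}\big).
\]
By \eqref{small}, the $q=S/\mu$ remainders sum to at most $CN^{3/2}\sqrt{\mu S}\le1$.

The main term has conditional mean $\mu\operatorname{div}W(x_i)$. Apply Azuma's inequality to the centered terms, stopped as soon as $\|x_i-x_0\|>\rho$ or $\|g_i\|>\gamma$. Whp their sum is at least $-CN\sqrt{K\Lambda\mu S}\ge-1$.

Now add \eqref{fwd} and \eqref{bwd}. Using \eqref{div}, $A(x_{i+1})\le0$ and $D(0,q)\le2K\mu$, we get
\[
R^{-2}\sum_{i<q}\big[0.49\psi_i^2-\mu\kappa_i+\mu(N+1)\psi_i\big]\le4K+4\Lambda+2\le5K .
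\]
Define $Q(y)=q^{-1}\sum_{i<q}(2\psi_i+\kappa_i/2)$. Completing the square gives
\[
Q(y)\ge\frac1q\sum_{i<q}\Big[\frac{0.245\,\psi_i^2}\mu+\frac{N+5}2\psi_i\Big]-\frac{5KR^2}{2S}
\ge-CN^2\mu-\frac{5KR^2}{2S}.
\]
The quadratic function $Q$ is $C$-Lipschitz on the unit ball, and $\|\bar x-x_0\|\le\rho$. So on the whole ball,
\begin{equation}\label{Q}
Q(y)\ge-CK^2\mu-CK\|y-\bar x\|^2/S .
\end{equation}

Finally, expand $F(y)$ and $g(y)\cdot(y-x_i)$ to third order about $x_i$. The cubic terms cancel in the following combination:
\[
-g(y)\cdot(y-x_i)\ge3\big(F(x_i)-F(y)\big)+2\psi_i+\kappa_i/2-\|y-x_i\|^4 .
\]
For $y$ as in the lemma, $\|y-x_0\|\le1$ and
\[
\|y-x_i\|^4\le8\|y-\bar x\|^4+C\rho^4\le2\|y-\bar x\|^2/S+\mu .
\]
Averaging over $i<q$, and using \eqref{Q} and $F(x_i)\ge F(x_q)-K\mu$, proves \eqref{euler}.
\end{proof}

\begin{lemma}\label{lem:run}
Let $j\ge1$. On $\cE\cap\mathcal C_j$, if $\cD_j\le E_j$, then $\cD_{j-1}\le E_{j-1}$.
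\end{lemma}

\begin{proof}
Suppose instead that $\cD_{j-1}>E_{j-1}=K^5\mu$. Let $\bar x$ be the mean of the calm block and $x_*$ its endpoint, where the inner cycle starts. For $i$ in the closing hold, put
\[
D_i=F(x_*)-F(x_i),\qquad r_i=\|x_i-\bar x\| .
\]
Applying \eqref{desc} before $x_*$ and after $x_i$ gives
\begin{equation}\label{cap}
D_i\le\cD_j+2K\mu\le2E_j .
\end{equation}

Let $\sigma=K^{-3}S$, and split the closing hold into $100K^3$ pieces of duration $h=\sigma/100$. We claim that at the start $s$ of each piece,
\begin{equation}\label{inv}
D_s\ge K^5\mu,\qquad r_s^2\le\sigma D_s ,
\end{equation}
and that each piece multiplies $D_s$ by at least $1.05$. This contradicts \eqref{cap}, since $E_j=mE_{j-1}$ and $\log m\le\sqrt K$.

\emph{The first piece.} Here $D_s=\cD_{j-1}$. The inner cycle has duration at most $3K^{-4}S$, so \eqref{desc} gives $\|x_s-x_*\|^2\le4K^{-4}SD_s$. From the proof of Lemma~\ref{lem:geom}, $\|x_*-\bar x\|^2\le20K\mu S\le20K^{-4}SD_s$. Hence \eqref{inv} holds.

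\emph{The inductive step.} Assume \eqref{inv} for a piece $[s,t]$. For $s\le i\le t$, \eqref{desc} gives $D_i\ge0.999D_s$ and $\|x_i-x_s\|^2\le2hD_i$. Thus $r_i^2\le3\sigma D_i$. By \eqref{cap} and \eqref{small}, this is at most $1/(4S)$, so Lemma~\ref{lem:geom} applies at $y=x_i$. It yields
\[
-2g_i\cdot(x_i-\bar x)-r_i^2/S\ge6D_i-CK^2\mu-CK^{-2}D_i\ge5.98D_s .
\]

We have
\[
r_{i+1}^2-r_i^2\ge-2\mu\,g_i\cdot(x_i-\bar x)+2\mu(x_i-\bar x)\cdot(Z_i+g_i).
\]
The last term is a martingale difference bounded by $4\mu\sqrt Nr_i$. By Hoeffding's lemma with parameter $1/(8N\mu S)$, its sum over the piece is whp at least $-\mu\sum_ir_i^2/S-8N\Lambda\mu S$. Since $8N\Lambda\mu S\le K\mu S\le100hD_s/K$, we conclude that
\begin{equation}\label{out}
r_t^2-r_s^2\ge5.9\,hD_s .
\end{equation}

Define $\lambda\ge0$ by $\|x_t-x_s\|=\lambda h\sqrt{D_s/\sigma}$. The triangle inequality and \eqref{inv} give
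\[
r_t^2-r_s^2\le(2\lambda+\lambda^2/100)\,hD_s ,
\]
so \eqref{out} forces $\lambda\ge2.9$. For such $\lambda$, \eqref{desc} gives
\[
\sigma(D_t-D_s)\ge(0.9\lambda^2-0.1)\,hD_s\ge(2\lambda+\lambda^2/100)\,hD_s\ge r_t^2-r_s^2 .
\]
Hence $r_t^2\le\sigma D_t$. Combining the last display with \eqref{out} gives $D_t\ge1.059D_s$, which proves the claim.
\end{proof}

\end{document}
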